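# AN INEXACT TRUST-REGION ALGORITHM WITH COARSE STEPS: STATIONARITY OF WEAK ACCUMULATION POINTS FOR WEAKLY LOWER SEMICONTINUOUS OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a continuously differentiable function, bounded from below, over a closed convex subset of a Hilbert space, with inexact function values, gradients, and projections. Garreis and Ulbrich proved that their trust-region method drives a criticality measure to zero along a subsequence. We show that, if the radii are bounded, every run of that method can fail to have a stationary weak accumulation point, even on a coercive, weakly lower semicontinuous problem. We then add a gradient step from a coarsened copy of the iterate. For weakly lower semicontinuous objectives, all weak accumulation points of the new method are stationary. If the objective is the sum of such a function and a Tikhonov term, weakly convergent subsequences converge in norm. Convexity, compactness of the gradient, and the Palais–Smale condition are not assumed. The results hold surely with a slowly growing number of extra trial points per iteration, and almost surely with one random trial point. No deterministic method using inexact evaluations can guarantee norm convergence to a stationary point in the first case, or convergence of the whole sequence to one in the second.

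**Key words.** trust-region algorithms, inexact evaluations, Hilbert space, weak accumulation points, coarsening, optimal control

**AMS subject classifications.** 49J45, 49M37, 65K05, 90C30, 90C48

## 1. Introduction.

In this paper we develop and analyze an inexact trust-region method that approaches stationary points under the hypotheses commonly used to prove that a minimizer exists: bounded level sets and weak lower semicontinuity. Our starting point is the algorithm of Garreis and Ulbrich [9], which extends [11] to convex constraints and tolerates errors known only up to constant factors. Its convergence theorem [9, Thm. 3.3] states that $\liminf_k\chi(u^k)=0$ for a projected-gradient criticality measure $\chi$, provided the objective is uniformly Fréchet differentiable on level sets. In infinite dimensions this does not yield a stationary point. Bounded iterates need only have weak accumulation points, and $\chi$ need not be weakly lower semicontinuous.

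We close this gap by a *coarse step*. The iterate is mapped to a coarse level, a projected gradient step is taken from there, and the result is accepted if it reduces the objective sufficiently. Our main result, Theorem 3.3, concerns $C^1$ objectives that are bounded from below, and uses the accuracy conditions of [9]. It shows that all weak accumulation points are stationary if the objective is weakly lower semicontinuous on the feasible set. If this property survives the subtraction of a term $\frac\gamma2\|u\|^2$, they are accumulation points in norm. Uniform differentiability is not needed. One randomly selected trial per iteration suffices for these statements to hold almost surely, and a deterministic selection rule is also given.

Section 4 shows that the result is sharp in three respects. It is false without the coarse step. It is false without weak lower semicontinuity. Finally, no deterministic method can upgrade the weak conclusion to norm convergence, or the subsequential conclusion to convergence of the whole sequence.

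Trust-region methods with convex constraints in Hilbert space go back to Toint [17]. Baraldi and Kouri [4] treat convex nonsmooth terms with inexact values and gradients, and obtain convergence of the iterates under strong convexity in [5]. Inexact proximal maps are added in [12] and adaptive finite elements in [3]. The closest recent result is due to Antil [2, Thms. 4.6 and 4.7]. For Lipschitz gradients he proves $\chi(u^k)\to0$, an $O(\varepsilon^{-2})$ iteration bound, and stationarity of *strong* accumulation points. He points out that weak accumulation points would require further assumptions. The customary ones are convexity, or a compactness or pseudomonotonicity property of the gradient; cf. [19, Chap. 27]. We are not aware of a trust-region result that needs only weak lower semicontinuity of the objective.

Several ingredients are borrowed. Part (a) of Theorem 3.3 follows classical arguments, see [13] and [7, sec. 6.4], and we claim no novelty for its technique. Inserting extra steps to secure convergence is Zangwill's idea of spacer steps [18]. Coarse levels are used for efficiency in multilevel optimization [10] and in adaptive approximation [6], and randomly drawn levels appear in [16]. Here, coarsening serves to turn weak convergence of the iterates into strong convergence of trial points.

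Section 2 describes the problem class. Section 3 presents the algorithm, the main theorem, and an iteration bound. Section 4 contains the negative results, and Appendix A the convergence proof.

## 2. Problem class.

We consider

$$\min_{u\in U}J(u)\quad\text{s.t.}\quad u\in U_{\rm ad}.\tag{2.1}$$

*Assumption 2.1.* The set $U_{\rm ad}$ is a nonempty, closed, convex subset of a real Hilbert space $U$. The function $J$ is continuously differentiable on an open set containing $U_{\rm ad}$ and bounded from below on $U_{\rm ad}$.

Let $P$ be the projection onto $U_{\rm ad}$. Fix $\tau>0$ and put, for $u\in U_{\rm ad}$,

$$p(u):=P(u-\tau\nabla J(u))-u,\qquad \chi(u):=\|p(u)\|.$$

Both maps are continuous, and $u$ is called *stationary* if $\chi(u)=0$. The variational inequality for $P$ gives

$$(\nabla J(u),p(u))\le-\tfrac1\tau\chi(u)^2.\tag{2.2}$$

A *level set* is a set $\{u\in U_{\rm ad}:J(u)\le J(\tilde u)\}$ with $\tilde u\in U_{\rm ad}$. The following properties are assumed only where stated.

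- **(U)** On each level set, $J(u+s)-J(u)-(\nabla J(u),s)=o(\|s\|)$ as $s\to0$, uniformly in $u$.
- **(W)** $J$ is weakly sequentially lower semicontinuous on $U_{\rm ad}$.
- **(T)** For some $\gamma>0$, $J-\frac\gamma2\|\cdot\|^2$ is weakly sequentially lower semicontinuous on $U_{\rm ad}$.

Assumption 2.1 together with (U) is [9, Assumption 3.1]. Both hold if $J$ is defined on $U$, has bounded level sets, and has a gradient that is Lipschitz on bounded sets. Clearly (T) implies (W).

### 2.1. Optimal control without compactness.

Let $Y,H$ be Hilbert spaces, $Q\in\mathscr L(Y,H)$, $\hat q\in H$, and $\gamma>0$. Suppose that the control-to-state map $S:U\to Y$ is $C^1$ and weakly sequentially continuous. Then

$$J(u)=\tfrac12\|QS(u)-\hat q\|_H^2+\tfrac\gamma2\|u\|^2$$

satisfies Assumption 2.1 and (T), and its level sets are bounded.

An example is the equation $-\Delta y+y+y^3=u$, with $Y=H_0^1(\Omega)$ and $U=L^2(\Omega)$, on a possibly unbounded open set $\Omega\subset\mathbb R^d$, $d\le3$. Strong monotonicity and the inverse function theorem show that $S$ is Lipschitz and $C^1$. Weak continuity follows from local compactness of the embedding into $L^3$ and uniqueness of the state.

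On bounded domains, as in [9], $\nabla J-\gamma I$ is compact, and the customary arguments apply without a coarse step. The point of our theorem is that it does not rely on this structure.

### 2.2. Quasiconvex energies.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $U=H_0^1(\Omega;\mathbb R^m)$ with norm $\|\nabla u\|_{L^2}$, and let $f\in U^*$ and $\gamma>0$. Let $F$ be a quasiconvex $C^1$ integrand with $0\le F(A)\le c(1+|A|^2)$ and $|F'(A)|\le c(1+|A|)$. Then $\int_\Omega F(\nabla u)\,{\rm d}x$ is $C^1$ on $U$, and it is weakly sequentially lower semicontinuous by [1]. Hence

$$J(u)=\int_\Omega F(\nabla u)+\tfrac\gamma2|\nabla u|^2\,{\rm d}x-\langle f,u\rangle$$

satisfies Assumption 2.1 and (T), with bounded level sets. Compactness cannot be expected from approximate stationarity here, since Euler–Lagrange systems of strongly quasiconvex integrands can have highly oscillatory solutions [14].

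## 3. An inexact trust-region algorithm with coarse steps.

### 3.1. Description of the algorithm.

*Trust-region step.* This part is taken from [9]. Iteration $k$ uses a model $m_k$ and an approximate projection $\hat P:U\to U_{\rm ad}$, and computes

$$\chi_k:=\|u^k-\hat P(u^k-\tau\nabla m_k(0))\|.$$

For a step $s^k$, put ${\rm pred}_k:=m_k(0)-m_k(s^k)$ and ${\rm ared}_k:=J(u^k)-J(u^k+s^k)$. Let ${\rm cred}_k$ be the computed approximation of ${\rm ared}_k$. The requirements are

$$\|\nabla m_k(0)-\nabla J(u^k)\|\le\rho_{\rm g}(\Delta_k),\tag{3.1}$$

$$|\chi_k-\chi(u^k)|\le\rho_{\rm c}(\chi_k),\tag{3.2}$$

$${\rm pred}_k\ge\rho_{\rm t1}(\chi_k)\min\{\rho_{\rm t2}(\chi_k),\Delta_k\},\tag{3.3}$$

$$|{\rm ared}_k-{\rm cred}_k|\le\rho_{\rm r}(\eta_3\min\{{\rm pred}_k,r_k\}).\tag{3.4}$$

Here $r_k>0$ and $r_k\to0$. The functions $\rho_{\rm g},\rho_{\rm c}\ge0$ tend to zero at $0^+$, and $\rho_{\rm c}(0)=0$. The functions $\rho_{\rm t1},\rho_{\rm t2}$ are positive and nondecreasing on $(0,\infty)$. Finally, $\rho_{\rm r}\ge0$ satisfies $\rho_{\rm r}(t)\le t$ on some interval $(0,\bar t\,]$. We fix $K_0$ such that $\eta_3r_k\le\bar t$ for all $k\ge K_0$.

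*Coarse step.* We use coarsening maps $\Pi_n:U_{\rm ad}\to U_{\rm ad}$, where $\Pi_n$ is fixed by the start of iteration $n$, and the maps

$$T_i(v):=v+2^{-i}p(v),\qquad i\in\mathbb N_0.$$

For a pair $j=(n,i)$ with $n\le k$, a *coarse trial* consists of points $v_j^k,w_j^k\in U_{\rm ad}$ and a computed reduction ${\rm cred}_{k,j}$ such that

$$\|v_j^k-\Pi_nu^k\|\le\zeta_k,\qquad\|w_j^k-T_i(v_j^k)\|\le\zeta_k,\tag{3.5}$$

$$|J(u^k)-J(w_j^k)-{\rm cred}_{k,j}|\le\rho_{\rm r}(\eta_3r_k).\tag{3.6}$$

Here $(\zeta_k)$ is any null sequence. It need not be known.

**Algorithm 1:** Inexact trust-region method with coarse steps

**Input:** $u^0\in U_{\rm ad}$.

**Parameters:** $\Delta_0\in(0,\infty)$, $\Delta_{\max}\in[\Delta_0,\infty]$, $0<\eta_1<\eta_2<1$, $0<\eta_3<\min\{\eta_1,1-\eta_2\}$, $0<\nu_1<1\le\nu_2<\nu_3$.

**For** $k=0,1,2,\dots$:

1. Choose $m_k$ and $\hat P$ satisfying (3.1) and (3.2). If $\chi_k=0$, set $u^\ell:=u^k$ for all $\ell>k$ and stop.
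2. Choose a finite set $I_k\subset\mathbb N_0^2$. Perform a coarse trial for each $j=(n,i)\in I_k$ with $n\le k$. If there is such a trial, let $j^*$ maximize ${\rm cred}_{k,j}$. If
$${\rm cred}_{k,j^*}\ge\eta_1(r_k+\chi_k^2),\tag{3.7}$$
set $u^{k+1}:=w_{j^*}^k$ and $\Delta_{k+1}:=\Delta_k$, and go to the next iteration (*coarse iteration*).
3. Compute $s^k\in U_{\rm ad}-u^k$ with $\|s^k\|\le\Delta_k$ and (3.3), and ${\rm cred}_k$ with (3.4). Put $\varrho_k:={\rm cred}_k/{\rm pred}_k$.
   - If $\varrho_k<\eta_1$ (*unsuccessful*), set $u^{k+1}:=u^k$ and choose $\Delta_{k+1}\in(0,\nu_1\Delta_k]$.
   - Otherwise (*successful*), set $u^{k+1}:=u^k+s^k$. If $\varrho_k<\eta_2$, choose $\Delta_{k+1}\in[\nu_1\Delta_k,\min\{\nu_2\Delta_k,\Delta_{\max}\}]$. If $\varrho_k\ge\eta_2$, choose $\Delta_{k+1}\in[\min\{\nu_2\Delta_k,\Delta_{\max}\},\min\{\nu_3\Delta_k,\Delta_{\max}\}]$.

With $I_k=\emptyset$ for all $k$, this is [9, Alg. 1]. We consider two selection rules.

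- **(D)** Every pair belongs to $I_k$ for all large $k$. For example, $I_k=\{0,\dots,N_k\}^2$, where $N_k\to\infty$ arbitrarily slowly.
- **(R)** The sets $I_k$ are independent and identically distributed, have at most one element, and $\pi_j:=\mathbb P(I_k=\{j\})>0$ for every pair $j$. All other choices are functions of the draws already made.

Under (R), $w_j^k$ denotes the point that would be computed if $j$ were drawn. Thus $u^k$, $\chi_k$, and $w_j^k$ depend only on $I_0,\dots,I_{k-1}$. These draws take countably many values, so all such functions are measurable.

### 3.2. Convergence result.

*Assumption 3.1.* The models are differentiable at $0$, and

$$\sup_k|m_k(s)-m_k(0)-(\nabla m_k(0),s)|=o(\|s\|)\qquad(s\to0).$$

This is the first of the two estimates in [9, Assumption 3.2]. The next assumption concerns only the coarsening maps. By Lemma 3.5, it can be met for every problem.

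*Assumption 3.2.* For each $n$, $u_l\rightharpoonup u$ in $U_{\rm ad}$ implies $\Pi_nu_l\to\Pi_nu$ in norm. Moreover, $\Pi_nu\to u$ as $n\to\infty$ for each $u$ in the closed convex hull of the iterates.

THEOREM 3.3. *Let Assumptions 2.1 and 3.1 hold, and let $(u^k)$ be generated by Algorithm 1. Then $J(u^k)$ converges to a limit $J_\infty$, and:*

*(a) For any choice of the sets $I_k$, $\liminf_k\chi(u^k)=0$. If (U) holds, then $\chi(u^k)\to0$.*

*Suppose in addition that Assumption 3.2 holds. Then the following statements are true under rule (D), and true with probability one under rule (R).*

*(b) If (W) holds, every weak accumulation point $\bar u$ of $(u^k)$ is stationary, and $J(\bar u)=J_\infty$.*

*(c) If (T) holds, every weakly convergent subsequence of $(u^k)$ converges in norm to a stationary point.*

*Proof.* See Appendix A. ∎

COROLLARY 3.4. *Let Assumptions 2.1, 3.1, and 3.2 and property (W) hold, and let the level sets be bounded. The following statements are true under (D), and true with probability one under (R).*

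*(i) Every subsequence of $(u^k)$ has a further subsequence that converges weakly to a stationary point.*

*(ii) If (T) holds, then $(u^k)$ is relatively compact, its distance to the set of stationary points tends to zero, and $\chi(u^k)\to0$.*

*(iii) If distinct stationary points have distinct objective values, the whole sequence converges weakly to a stationary point. Under (T), it converges in norm.*

*Proof.* By Lemma A.1, the iterates eventually stay in a level set, so they are bounded. Weak sequential compactness and Theorem 3.3(b) give (i). Statement (ii) follows from (i), Theorem 3.3(c), and the continuity of $\chi$. In (iii), only one stationary point has the value $J_\infty$, so there is only one weak accumulation point. ∎

The corollary applies to the problems of subsections 2.1 and 2.2 with any nonempty, closed, convex feasible set.

### 3.3. Realizing the coarse step.

Suppose, as in [9, sec. 3.3], that function values, gradients, and feasible approximate projections can be computed with errors at most $c_{\rm o}\varepsilon_{\rm o}$, $c_{\rm g}\varepsilon_{\rm g}$, and $c_{\rm p}\varepsilon_{\rm p}$. The tolerances $\varepsilon_{\rm o},\varepsilon_{\rm g},\varepsilon_{\rm p}$ are prescribed by the user, and the constants may be unknown. The realization of (3.1)–(3.4) is described there, so we discuss only the new requirements.

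LEMMA 3.5. *Each of the following choices satisfies Assumption 3.2.*

*(i) $\Pi_n$ is the projection onto $C_n:=\operatorname{conv}\{u^0,\dots,u^n\}$.*

*(ii) $\Pi_n=P\circ Q_n$, where $Q_n$ is the orthogonal projection onto $U_n$, and $U_0\subset U_1\subset\cdots$ are finite-dimensional subspaces with $u^n\in U_n$.*

*Proof.* In (i), $\Pi_nu$ depends only on the orthogonal projection of $u$ onto $\operatorname{span}C_n$. In both cases, $\Pi_n$ is therefore a continuous map composed with a bounded linear operator of finite rank. This gives the first property.

Let $u$ lie in the closed convex hull of the iterates. In (i), $\|\Pi_nu-u\|=\operatorname{dist}(u,C_n)\to0$. In (ii), $\|\Pi_nu-u\|\le\|Q_nu-u\|\to0$, because $Pu=u$. ∎

Choice (i) requires a convex quadratic program in $n+1$ variables and is available in any Hilbert space. In (ii), one can use the control spaces produced by adaptive refinement. Their union need not be dense in $U$.

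LEMMA 3.6. *Choose $\varepsilon_{\rm g},\varepsilon_{\rm p}\le r_k$ and $\varepsilon_{\rm o}\le\tilde c(\eta_3r_k)^\alpha$ with $\tilde c>0$ and $\alpha>1$. Put $v_j^k:=\Pi_nu^k$ in case (i), and $v_j^k:=\hat P(Q_nu^k)$ in case (ii). With the computed gradient $g$ at $v_j^k$, put*

$$w_j^k:=v_j^k+2^{-i}\big(\hat P(v_j^k-\tau g)-v_j^k\big).$$

*Let ${\rm cred}_{k,j}$ be the difference of the computed values at $u^k$ and $w_j^k$. Then (3.5) and (3.6) hold with $\zeta_k=(c_{\rm p}+\tau c_{\rm g})r_k$ and $\rho_{\rm r}(t)=2c_{\rm o}\tilde c\,t^\alpha$.*

*Proof.* The point $w_j^k$ is feasible by convexity. The error in $v_j^k$ is at most $c_{\rm p}r_k$. Since $P$ is nonexpansive, $\|w_j^k-T_i(v_j^k)\|\le c_{\rm p}\varepsilon_{\rm p}+\tau c_{\rm g}\varepsilon_{\rm g}$. The error in the reduction is at most $2c_{\rm o}\varepsilon_{\rm o}$. ∎

The accuracy of a coarse trial is thus governed by $r_k$ alone, which may tend to zero arbitrarily slowly. The usual iteration bound is also preserved.

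PROPOSITION 3.7. *Let Assumptions 2.1 and 3.1 hold, and let $\nabla J$ be Lipschitz on $U_{\rm ad}$. Suppose that $\rho_{\rm g},\rho_{\rm c},\rho_{\rm t1},\rho_{\rm t2}$ are linear, that $\Delta_{k+1}\ge\nu_0\Delta_k$ for some $\nu_0\in(0,1)$, and that*

$$|m_k(s^k)-m_k(0)-(\nabla m_k(0),s^k)|\le c_m\|s^k\|^2.$$

*For $\varepsilon\in(0,1]$, the first index $N$ with $\chi(u^N)\le\varepsilon$ satisfies $N\le K_0+C\varepsilon^{-2}$. The constant $C$ depends only on the preceding constants, the parameters, and $J(u^{K_0})-\inf_{U_{\rm ad}}J$.*

*Proof.* The index $N$ is finite by Theorem 3.3(a), and we may assume $N>K_0$. Let $K_0\le k<N$. By (3.2), $\chi_k\ge c_1\varepsilon$. If step 3 is executed, then

$${\rm pred}_k\ge c_2\varepsilon\min\{\varepsilon,\Delta_k\},\qquad|{\rm ared}_k-{\rm pred}_k|\le c_3\Delta_k^2.$$

By (3.4) and $\eta_3<1-\eta_2$, there is $c_4>0$ such that $\Delta_k\le c_4\varepsilon$ implies $\varrho_k\ge\eta_2$. Coarse iterations keep the radius. Hence $\Delta_k\ge\min\{\Delta_{K_0},\nu_0c_4\varepsilon\}\ge c_5\varepsilon$ for $K_0\le k\le N$.

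By Lemma A.1, each coarse or successful iteration with $K_0\le k<N$ reduces $J$ by at least $c_6\varepsilon^2$. Their number $N_{\rm s}$ is therefore $O(\varepsilon^{-2})$. The number $N_{\rm u}$ of unsuccessful iterations satisfies $c_5\varepsilon\le\nu_3^{N_{\rm s}}\nu_1^{N_{\rm u}}\Delta_{K_0}$, so it is $O(\varepsilon^{-2})$ as well. ∎

*Remark 3.8.* In a separable space, conclusions (b) and (c) could also be enforced by testing a dense sequence of feasible points, that is, by exhaustive global search. Algorithm 1 does no such search. Lemma A.3 bounds the number of nearly critical iterations at which a given coarse trial offers a decrease $\delta$ by a multiple of $1/\delta$, whatever the dimension of its level.

## 4. Sharpness of the convergence result.

### 4.1. Failure without the coarse step.

The following construction traps the iterates in a homotopy class that contains no stationary point. Stationary points are excluded by a translation identity of the kind used in [8].

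THEOREM 4.1. *Let $\bar\Delta>0$ and $K\in\mathbb N_0$. There are a Hilbert space $U=U_{\rm ad}$, a function $J:U\to\mathbb R$, and a point $u^0$ with the following properties.*

*(i) $J$ satisfies (T), has bounded level sets, and has exactly one stationary point. Its gradient is Lipschitz on bounded sets.*

*(ii) Suppose that a sequence starts at $u^0$ and satisfies $\|u^{k+1}-u^k\|\le\bar\Delta$ for all $k$, $J(u^{k+1})\le J(u^k)$ for $k\ge K$, and $\nabla J(u^k)\to0$. Then none of its weak accumulation points is stationary.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $U=\mathbb R\times H^1(\mathbb R;\mathbb R^2)$ with elements $u=(t,z)$. Each such $z$ is continuous, vanishes at infinity, and satisfies

$$\|z\|_\infty^2\le2\|z\|_{L^2}\|z'\|_{L^2}\le\|z\|_{H^1}^2.\tag{4.1}$$

Put $r:=(K+1)\bar\Delta$ and $q:=4r\in\mathbb C$. Choose a smooth $b:\mathbb R^2\to[0,1]$ with $b(\xi)=1$ for $|\xi-q|\le2r$ and $b(\xi)=0$ for $|\xi-q|\ge3r$. With $M>0$ to be fixed below, define

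$$V(\xi):=|\xi|^2+Mb(\xi),\qquad a(x):=2-\tanh x,\qquad G(z):=\int_{\mathbb R}a\,V(z)\,{\rm d}x,$$

$$J(t,z):=\tfrac12t^2+\tfrac12\|z\|_{H^1}^2+e^tG(z).$$

(i) The gradient of $V$ is Lipschitz, $V(0)=0$, and $\nabla V(0)=0$. Hence $\nabla J$ is Lipschitz on bounded sets. Level sets are bounded because $G\ge0$. Weak convergence in $H^1(\mathbb R)$ implies pointwise convergence, so Fatou's lemma gives (T) with $\gamma=1$.

The origin minimizes $J$ and is therefore stationary. Conversely, a stationary point satisfies $-z''+z+e^ta\nabla V(z)=0$, so $z\in H^2$. Testing with $z'$ yields

$$0=\int_{\mathbb R}a\,(V(z))'\,{\rm d}x=-\int_{\mathbb R}a'\,V(z)\,{\rm d}x.$$

Since $a'<0$ and $V(\xi)\ge|\xi|^2$, we get $z=0$. Then $0=\partial_tJ=t$.

(ii) Let $t^0=0$ and $z^0(x)=4r(1-e^{{\rm i}\vartheta(x)})$, where $\vartheta(x)=2\pi\min\{\max\{x,0\},1\}$. As a closed curve on $\mathbb R\cup\{\infty\}$, $z^0$ winds once around $q$, at distance $4r$.

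For $k\le K$ we have $\|u^k-u^0\|\le r$. By (4.1), $|z^k-q|\ge3r$ everywhere, so $b(z^k)=0$. Consequently,

$$J(u^k)\le E:=(\tfrac12+3e^r)(\|u^0\|+r)^2$$

for $k\le K$, and by monotonicity for all $k$. Thus $\|u^k\|\le B:=\sqrt{2E}$. Neither $E$ nor $B$ depends on $M$. We fix $M$ such that $2Me^{-B}r^2/B^2>E$.

Suppose that $|z^k(x_0)-q|\le r$ for some $k$ and $x_0$. Since $|z^k(x)-z^k(x_0)|\le B|x-x_0|^{1/2}$, we have $b(z^k)=1$ on an interval of length $2r^2/B^2$. This gives $J(u^k)>E$, a contradiction.

Hence $|z^k-q|>r\ge\bar\Delta$ everywhere, and the linear homotopy from $z^k$ to $z^{k+1}$ avoids $q$. Every $z^k$ therefore winds once around $q$, which forces $\|z^k\|_\infty\ge4r$. By (4.1),

$$G(z^k)\ge\|z^k\|_{L^2}^2\ge64r^4/B^2.$$

Finally, $\partial_tJ(u^k)=t^k+e^{t^k}G(z^k)\to0$, so $\limsup_kt^k\le-64e^{-B}r^4/B^2<0$. No weak accumulation point is the origin. ∎

Fix any parameters with $\Delta_{\max}<\infty$, and take $\bar\Delta=\Delta_{\max}$ and $K=K_0$. By Lemma A.1 and Theorem 3.3(a), statement (ii) applies to *every* run of [9, Alg. 1] from $u^0$ whose models satisfy Assumption 3.1. With coarse steps chosen by rule (D), the whole sequence converges in norm to the minimizer, by Corollary 3.4(iii).

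### 4.2. Failure without weak lower semicontinuity.

*Example 4.2.* Let $U_{\rm ad}$ be the closed unit ball of $L^2(0,1)$, and let

$$J(u)=\tfrac12\int_0^1(x-1)u^2-xu\,{\rm d}x.$$

A stationary point satisfies $(x-1+\lambda)u=x/2$ with $\lambda\ge0$ and $\lambda(1-\|u\|)=0$. For $\lambda<1$, the solution is not square integrable. For $\lambda\ge1$, it satisfies $0\le u\le\frac12$, which contradicts $\|u\|=1$. Thus Assumption 2.1 and (U) hold and the feasible set is bounded, but there is no stationary point.

### 4.3. Limits for all deterministic methods.

A *deterministic method* has full knowledge of $U_{\rm ad}$. For $k=0,1,\dots$, it produces an iterate $u^k$ and a request $(x^k,\varepsilon_k)\in U\times(0,\infty)$, as functions of the answers to earlier requests. An answer $(f_k,g_k)\in\mathbb R\times U$ is *admissible* for $J$ if

$$|f_k-J(x^k)|+\|g_k-\nabla J(x^k)\|\le\varepsilon_k.$$

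Several requests per iteration are covered by repeating the iterate. Such a method may use exact projections and need not be a descent method. The proof below uses a resisting oracle in the sense of [15].

THEOREM 4.3. *Let $H=\mathbb R$ or $H=\ell^2$, let $U=H\times\ell^2$, and let*

$$U_{\rm ad}=\{(t,z):\|t\|\le1,\ z_n\ge0\text{ for all }n\}.$$

*For every deterministic method there are a function $J:U\to\mathbb R$, with bounded level sets and a gradient that is Lipschitz on bounded sets, and admissible answers such that the following holds.*

*(i) If $H=\mathbb R$, then $J$ satisfies (T), but $(u^k)$ does not converge weakly to a stationary point.*

*(ii) If $H=\ell^2$, then $J$ satisfies (W) and has exactly one stationary point, but $(u^k)$ does not converge to it in norm.*

*Proof. Step 1: a family of functions.* For $l\ge1$, put $a_l=(-1)^l$ and $\beta=0$ in case (i). In case (ii), let $a_l$ be the $l$th unit vector and put $\beta=1$. Set $a_0=0$, $\delta_l=2^{-l}$, and $b_l=(4a_{l-1}-a_l)/10$. Then

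$$\|b_l\|\le\tfrac12,\qquad\sum_{l=1}^m\delta_l^2b_l=-\tfrac1{10}\delta_m^2a_m.\tag{4.2}$$

Let $h(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\psi(s)=\frac12(s-1)_+^2-\frac12s_+^2$. The derivatives $h',\psi'$ are bounded and Lipschitz, and $h,h',\psi,\psi'$ vanish at $0$.

For indices $n_1<n_2<\cdots$ and numbers $0<\kappa_l\le\delta_l^2/10$, define

$$\varphi_l(t,z):=\delta_l^2\Big[\big((b_l,t)-1\big)h\big(\tfrac{z_{n_l}}{\delta_l}\big)+\psi\big(\tfrac{z_{n_l}}{\delta_l}\big)\Big]+\kappa_l\Big[\tfrac\beta2(a_l,t)^2-z_{n_l}\Big],$$

$$J_m(t,z):=\tfrac12\|z\|^2+\sum_{l=1}^m\varphi_l(t,z),\qquad m\in\mathbb N\cup\{\infty\}.$$

On each bounded set, $|\varphi_l|+\|\nabla\varphi_l\|\le C\delta_l$. Each $\varphi_l$ depends on finitely many linear functionals, so the sum of the $\varphi_l$ is $C^1$ and weakly sequentially continuous. Hence $J_m$ satisfies (W). For $H=\mathbb R$, it satisfies (T) with $\gamma=1$. On $U_{\rm ad}$ we have $J_m\ge\frac12\|z\|^2-C(1+\|z\|)$, so the level sets are bounded.

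On bounded sets, $\nabla_t\varphi_l$ has Lipschitz constant $C\delta_l$. The values of $\partial\varphi_l/\partial z_{n_l}$ at $(t,z)$ and $(\tilde t,\tilde z)$ differ by at most $C(|z_{n_l}-\tilde z_{n_l}|+\delta_l\|t-\tilde t\|)$. Since the $n_l$ are distinct, $\nabla J_m$ is Lipschitz on bounded sets.

*Step 2: stationary points.* For $l\le m$ and $s=z_{n_l}/\delta_l\ge0$,

$$\frac{\partial J_m}{\partial z_{n_l}}=\delta_l\big[(s-1)_++((b_l,t)-1)h'(s)\big]-\kappa_l.$$

For $\|t\|\le1$ this is negative on $0\le s\le1$. Stationarity in $z$ is therefore equivalent to $z_{n_l}=\delta_l+\kappa_l$ for $l\le m$, with all other coordinates zero. At this $z$, all the factors $h(z_{n_l}/\delta_l)$ equal $1$. By (4.2), stationarity in $t$ then means that $t$ minimizes the convex function

$$-\tfrac1{10}\delta_m^2(a_m,t)+\tfrac\beta2\sum_{l=1}^m\kappa_l(a_l,t)^2$$

on the unit ball. The first term is absent for $m=\infty$.

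For finite $m$, the unique minimizer is $t=a_m$, because $\kappa_m\le\delta_m^2/10$. For $m=\infty$ in case (ii), it is $t=0$. In these cases, $J_m$ has exactly one stationary point.

*Step 3: choice of the answers.* Put $k_0=0$ and $n_0=0$. Suppose that $n_l,\kappa_l,k_l$ for $1\le l<m$ and the answers to all requests $k<k_{m-1}$ have been fixed. The $z$-coordinates of each of these finitely many points $x^k$ form a null sequence. We can therefore choose $n_m>n_{m-1}$ large and $\kappa_m$ small such that

$$|\varphi_m(x^k)|+\|\nabla\varphi_m(x^k)\|\le2^{-m}\varepsilon_k\qquad(k<k_{m-1}).\tag{4.3}$$

Answer all further requests with the exact value and gradient of $J_m$. Each earlier answer was exact for some $J_l$ with $l<m$. Summing (4.3) over the later stages shows that it is admissible for $J_m$.

If the resulting iterates do not converge weakly to the stationary point of $J_m$, the theorem holds with $J=J_m$. Otherwise, there is $k_m>k_{m-1}$ such that $u^{k_m}=(t^{k_m},z^{k_m})$ satisfies

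$$(a_m,t^{k_m})>\tfrac12.\tag{4.4}$$

Keep the answers for $k<k_m$ and go to stage $m+1$.

If this process never ends, (4.3) shows that all retained answers are admissible for $J:=J_m$ with $m=\infty$. The corresponding run satisfies (4.4) for every finite $m$. In case (i), $t^{k_m}$ lies alternately below $-\frac12$ and above $\frac12$, so the iterates do not converge weakly. In case (ii), $\|t^{k_m}\|>\frac12$, whereas the only stationary point has $t=0$. ∎

## Appendix A. Convergence proof for Algorithm 1.

Assumptions 2.1 and 3.1 are in force. If the algorithm stops, its last iterate is stationary by (3.2), and all claims of Theorem 3.3 are immediate. Except in Lemma A.3, which covers both cases, we therefore consider runs that do not stop. Put

$$\eta:=\eta_1-\eta_3>0,\qquad d_k:=J(u^k)-J(u^{k+1}).$$

LEMMA A.1. *Let $k\ge K_0$. Then $d_k\ge\eta(r_k+\chi_k^2)$ in a coarse iteration, $d_k\ge\eta\,{\rm pred}_k$ in a successful iteration, and $d_k=0$ otherwise. In particular, $(J(u^k))_{k\ge K_0}$ is nonincreasing with a finite limit $J_\infty$, and $\sum_{k\ge K_0}d_k<\infty$.*

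*Proof.* For $k\ge K_0$, the error in (3.4) is at most $\eta_3{\rm pred}_k$, and the error in (3.6) is at most $\eta_3r_k$. Subtract these bounds from the respective acceptance thresholds. The last assertion follows because $J$ is bounded from below. ∎

LEMMA A.2. *For all $\varepsilon>0$ and $k$, there is a smallest index $\ell=\ell_\varepsilon(k)\ge k$ with $\chi_\ell<\varepsilon$. For fixed $\varepsilon$,*

$$\|u^{\ell_\varepsilon(k)}-u^k\|\to0\qquad(k\to\infty).$$

*Proof.* Choose $K_1\ge K_0$ such that $d_k<\eta\min\{\varepsilon^2,\rho_{\rm t1}(\varepsilon)\rho_{\rm t2}(\varepsilon)\}$ for $k\ge K_1$. Consider $k\ge K_1$ with $\chi_k\ge\varepsilon$. By Lemma A.1, this iteration is not coarse. If it is successful, (3.3) gives $\Delta_k\le c\,d_k$ with $c:=1/(\eta\rho_{\rm t1}(\varepsilon))$. Thus

$$\|u^{k+1}-u^k\|\le c\,d_k\qquad(k\ge K_1,\ \chi_k\ge\varepsilon).\tag{A.1}$$

Suppose that $\chi_k\ge\varepsilon$ for all large $k$. By (A.1), $u^k$ converges in norm to some $u^*\in U_{\rm ad}$. Moreover, $\Delta_k\to0$. Indeed, if there are only finitely many successful iterations, the radii eventually decrease at least geometrically. Otherwise, for large $k$, we have $\Delta_k\le\nu_3\Delta_{k'}\le\nu_3c\,d_{k'}$, where $k'\le k$ is the last successful index.

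Continuity of $\nabla J$ at $u^*$ and the mean value theorem now give

$${\rm ared}_k=-(\nabla J(u^k),s^k)+o(\Delta_k).$$

By Assumption 3.1 and (3.1), ${\rm pred}_k$ has the same expansion. By (3.3), ${\rm pred}_k\ge\rho_{\rm t1}(\varepsilon)\Delta_k$ for large $k$. Hence (3.4) yields $\varrho_k\ge1-\eta_3-o(1)$, which eventually exceeds $\eta_2$. The radii are then nondecreasing, contradicting $\Delta_k\to0$.

Therefore $\ell_\varepsilon(k)$ exists. For $k\ge K_1$, summing (A.1) gives $\|u^{\ell_\varepsilon(k)}-u^k\|\le c\,(J(u^k)-J_\infty)\to0$. ∎

Next we count the iterations at which a fixed coarse trial offers a fixed decrease. For $j=(n,i)$, fix $k_j\ge\max\{n,K_0\}$. Under (D), take $k_j$ so large that $j\in I_k$ for all $k\ge k_j$. For $\delta>0$, let $\mathcal B(j,\delta)$ be the set of iterations $k\ge k_j$ that reach step 2 and satisfy

$$r_k\le\tfrac12(1-\eta_1)\delta,\qquad\chi_k^2\le\delta,\qquad J(u^k)-J(w_j^k)\ge\delta.$$

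LEMMA A.3. *Put $\Gamma:=J(u^{K_0})-\inf_{U_{\rm ad}}J$. Under (D), $\#\mathcal B(j,\delta)\le2\Gamma/\delta$. Under (R),*

$$\mathbb E\big[\#\mathcal B(j,\delta)\mid I_0,\dots,I_{K_0-1}\big]\le\frac{2\Gamma}{\pi_j\delta}.$$

*Proof.* Let $k\in\mathcal B(j,\delta)$ and $j\in I_k$. By (3.6) and $\eta_1+\eta_3<2$,

$${\rm cred}_{k,j^*}\ge{\rm cred}_{k,j}\ge\delta-\eta_3r_k\ge\eta_1(r_k+\delta).$$

So (3.7) holds. Since $\eta_3<\frac12$ and $r_k\le\delta/2$, a second use of (3.6) gives $d_k\ge\delta-2\eta_3r_k\ge\delta/2$. The reductions from iteration $K_0$ on are nonnegative and sum to at most $\Gamma$. Hence

$$\#\{k\in\mathcal B(j,\delta):j\in I_k\}\le2\Gamma/\delta.\tag{A.2}$$

This proves the claim under (D).

Under (R), the event $\{k\in\mathcal B(j,\delta)\}$ is determined by $I_0,\dots,I_{k-1}$. The event $\{j\in I_k\}$ is independent of these draws and has probability $\pi_j$. The conditional expectation of the left side of (A.2) is therefore $\pi_j$ times that of $\#\mathcal B(j,\delta)$. Since $\Gamma$ is determined by $I_0,\dots,I_{K_0-1}$, the claim follows. ∎

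There are only countably many pairs $j$. Thus, always under (D) and with probability one under (R),

$$\mathcal B(j,1/m)\text{ is finite for all }j\in\mathbb N_0^2\text{ and }m\in\mathbb N.\tag{A.3}$$

The next lemma is the central step. It does not use (W).

LEMMA A.4. *Let Assumption 3.2 and (A.3) hold. Then every weak accumulation point $\bar u$ of $(u^k)$ lies in $U_{\rm ad}$ and satisfies $J(T_i(\bar u))\ge J_\infty$ for all $i\in\mathbb N_0$.*

*Proof.* The closed convex hull of the iterates is weakly closed and contained in $U_{\rm ad}$. It therefore contains $\bar u$, and $\Pi_n\bar u\to\bar u$.

Suppose that $J(T_i(\bar u))<J_\infty$ for some $i$. Since $J\circ T_i$ is continuous, there are $n$ and $\delta=1/m$ such that

$$J(T_i(\Pi_n\bar u))<J_\infty-\delta.\tag{A.4}$$

Put $j=(n,i)$. Choose a subsequence $u^{k_l}\rightharpoonup\bar u$, and set $\ell_l:=\ell_{\sqrt\delta}(k_l)$. By Lemma A.2, $u^{\ell_l}\rightharpoonup\bar u$ and $\chi_{\ell_l}^2<\delta$.

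The level $n$ is fixed, so Assumption 3.2 gives $\Pi_nu^{\ell_l}\to\Pi_n\bar u$ in norm. By (3.5) and the continuity of $T_i$,

$$v_j^{\ell_l}\to\Pi_n\bar u,\qquad w_j^{\ell_l}\to T_i(\Pi_n\bar u).$$

For large $l$ we have $J(u^{\ell_l})\ge J_\infty$, and (A.4) yields $J(u^{\ell_l})-J(w_j^{\ell_l})>\delta$. Since $r_k\to0$ and $\ell_l\to\infty$, the set $\mathcal B(j,\delta)$ is infinite. This contradicts (A.3). ∎

*Proof of Theorem 3.3.* Convergence of $J(u^k)$ is part of Lemma A.1.

(a) By (3.2),

$$\chi(u^{\ell_\varepsilon(k)})\le\omega(\varepsilon):=\varepsilon+\sup_{0\le t\le\varepsilon}\rho_{\rm c}(t),$$

and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. This proves $\liminf_k\chi(u^k)=0$.

Now assume (U), and write $R(u,s):=J(u+s)-J(u)-(\nabla J(u),s)$. Let $u$ and $u+h$ belong to the level set of $u^{K_0}$, and let $\|s\|=\|h\|$ be small. Then

$$(\nabla J(u+h)-\nabla J(u),s)=R(u,h+s)-R(u,h)-R(u+h,s)=o(\|h\|),$$

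uniformly in $u$ and $s$. Thus $\nabla J$, and with it $\chi$, is uniformly continuous on this level set. Lemma A.2 gives $\limsup_k\chi(u^k)\le\omega(\varepsilon)$ for every $\varepsilon>0$. Hence $\chi(u^k)\to0$.

(b) Consider a run that satisfies (A.3), and let $\bar u$ be a weak accumulation point. Property (W) and Lemma A.4 give

$$J(\bar u)\le J_\infty\le J\big(\bar u+2^{-i}p(\bar u)\big)\qquad(i\in\mathbb N_0).$$

Letting $i\to\infty$ shows that $J(\bar u)=J_\infty$. Subtracting $J(\bar u)$, multiplying by $2^i$, and passing to the limit shows that $(\nabla J(\bar u),p(\bar u))\ge0$. By (2.2), $\chi(\bar u)=0$.

(c) Let $u^{k_l}\rightharpoonup\bar u$ and put $F:=J-\frac\gamma2\|\cdot\|^2$. Since (T) implies (W), part (b) shows that $\bar u$ is stationary and $J(\bar u)=J_\infty$. Therefore

$$\tfrac\gamma2\limsup_l\|u^{k_l}\|^2=J_\infty-\liminf_lF(u^{k_l})\le J(\bar u)-F(\bar u)=\tfrac\gamma2\|\bar u\|^2.$$

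Together with weak convergence, this gives $\|u^{k_l}-\bar u\|\to0$. ∎
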